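# Time–Space Trade-offs for Community Detection in Block Spin Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the block spin Ising model with $N$ voters, a fixed number of groups of fixed proportions, and a fixed positive definite coupling matrix, at high, critical or non-critical low temperature. An algorithm has random access to the sample, $S\ge C\ln N$ bits of memory, and a write-only output. We prove that the optimal time for recovering the groups is $N^{1+\theta}+N^{1+2\theta}/S$ up to logarithmic factors, with an explicit $\theta\in\{0,\frac12,1\}$. The lower bound is unconditional and holds for every sample size. The upper bound uses of order $N^{2\theta}\ln N$ observations. At high temperature $\theta=1$. There the comparison of pair correlations proposed by Ballesteros, Mena, Pérez and Toth can be organised so as to be optimal, up to logarithmic factors, among all algorithms with logarithmic memory.

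## 1 Introduction and Results

Berthet, Rigollet and Srivastava [2] determined how many observations are needed to recover two hidden blocks of equal size in an Ising model with $N$ spins. Away from the critical line, the answer is of order $N\ln N$ or $\ln N$. Löwe and Schubert [11] treated the critical line, on part of which $\sqrt N\ln N$ observations suffice. Ballesteros, Mena, Pérez and Toth [1] then allowed any fixed number of groups, with general sizes and a positive definite coupling matrix. Their procedure compares empirical pair correlations. Their error bounds become small at sample sizes of order $N^2\ln N$ at high temperature and, under a separation hypothesis, $\ln N$ at non-critical low temperature.

At high temperature this procedure looks wasteful. Even if each voter is compared with only boundedly many others, it reads of order $N^3\ln N$ votes, whereas the whole sample in [2] contains of order $N^2\ln N$ votes. However, a pair correlation can be computed with a single counter. We show that the extra factor $N$ is the price of using so little memory: up to logarithmic factors, every algorithm needs a product of time and memory of at least $N^3$. We match this bound for all memory sizes from order $\ln N$ to order $N$. We also find the corresponding trade-off at non-critical low temperature, with or without separation, and at critical temperature.

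The closest memory lower bounds known to us restrict how the data may be read. Dagan and Shamir [5], Dudeja and Hsu [7], and Garg, Hastings, Pabbaraju and Sharan [8] study correlation detection, principal components and planted structures for algorithms that scan the sample in a fixed order. Garg, He and Papakonstantinou [9] prove memory–query trade-offs for clustering with random queries. On the algorithmic side, Yun, Lelarge and Proutière [12] detect communities in the stochastic blockmodel with sublinear memory. In our setting, any vote may be read at any time and as often as desired. We know of no earlier time–space lower bound for the block spin Ising model.

We follow the method of Borodin and Cook [3], which cuts a computation into short stages. The main work is to show that one stage is exponentially unlikely to label many voters well. This is delicate because the stage chooses adaptively both the votes it reads and the voters it labels, and because the votes in an observation are dependent. Revealing the latent field behind this dependence would lose a factor of order $N$ at high temperature.

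### 1.1 The Block Spin Ising Model

Write $\mathbb N_N=\{1,\dots,N\}$. Fix $M\ge2$, positive rational numbers $\alpha_1,\dots,\alpha_M$ with sum one, and a symmetric positive definite matrix $J\in\mathbb R^{M\times M}$. We consider those $N$ for which all $N_l=\alpha_lN$ are integers. A map $\iota:\mathbb N_N\to\mathbb N_M$ is *admissible* if $|\iota^{-1}(l)|=N_l$ for all $l$. For such a map, the model assigns to $x\in\{-1,1\}^N$ a probability proportional to
$$\exp\Big(\frac12\sum_{i,j=1}^N\frac{J_{\iota(i),\iota(j)}}{\sqrt{N_{\iota(i)}N_{\iota(j)}}}\,x_ix_j\Big).$$
The sample consists of $n$ independent observations $X^{(1)},\dots,X^{(n)}$.

Set $D=\operatorname{diag}(\sqrt{\alpha_l})$, $Q=D(J^{-1}-I)D$, and
$$\Phi(h)=\frac12\langle Qh,h\rangle+\sum_{l=1}^M\alpha_l\,g(h_l),\qquad g(s)=\frac{s^2}2-\ln\cosh s .$$
This is the function $F$ of [1] in the variables $h_l=x_l/\sqrt{\alpha_l}$. Let $\nu_N$ be the probability measure with density proportional to $e^{-N\Phi}$. An observation can be generated by drawing a *field* $h$ from $\nu_N$ and then drawing independent votes with
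$$\mathbb P(X_i=x\mid h)=\frac{e^{xh_{\iota(i)}}}{2\cosh h_{\iota(i)}}.\tag{1}$$
This de Finetti representation is recalled in the Appendix.

The regime is *high temperature* if $I-J$ is positive definite, *critical* if $I-J$ is positive semi-definite and singular, and *low temperature* otherwise. At low temperature we always assume, as in [1], that the model is *non-critical*: the Hessian of $\Phi$ is positive definite at every global minimiser.

**Definition 1.1.** For $l\ne m$, set

- $\theta_{lm}=0$ if $z_l\neq z_m$ for some global minimiser $z$ of $\Phi$;
- $\theta_{lm}=\frac12$ if the regime is critical and $w_l\ne w_m$ for some $w\in\ker Q$;
- $\theta_{lm}=1$ in all other cases.

Let $\theta=\max_{l\ne m}\theta_{lm}$. We number the groups so that $\theta=\theta_{12}$.

At high and critical temperature the only minimiser is $0$. Thus the cases do not overlap, and $\theta=1$ at high temperature. The condition $\theta=0$ is the separation hypothesis of [1], imposed on $h$ instead of $x$.

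### 1.2 Algorithms with Bounded Memory

We use branching programs, as in [3].

**Definition 1.2.** A *program with space $S$* is a directed graph with at most $2^S$ nodes, one of which is the start. Each non-terminal node names a vote $X_i^{(t)}$ and has one outgoing edge for each value of that vote. An edge may print a pair $(i,l)\in\mathbb N_N\times\mathbb N_M$. The program has *time $T$* if every run ends within $T$ steps. It is *ordered* if it prints the voters in the order $1,2,3,\dots$. An *algorithm* is a program chosen at random, independently of $\iota$ and the sample.

The output is *valid* if each voter is printed exactly once. The number of *misclassified* voters is the number of wrong labels, minimised over permutations of $\mathbb N_M$. It is $N$ if the output is invalid.

A node stands for the contents of the memory. Computation between steps is free, and the program may depend on $N,n,\alpha$ and $J$. Our lower bounds therefore apply to randomised random access machines with read-only input and write-only output. Indeed, fixing the coin tosses of such a machine and adding a clock costs only $O(\ln T)$ bits.

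### 1.3 Results

The symbols $c,C$ denote positive constants which may depend on $\alpha$, $J$ and the parameter $\varepsilon$ below, and may change between occurrences. All statements are for $N$ large enough in terms of these quantities. We write $|\cdot|$ for the Euclidean norm and $\alpha_{\min}=\min_l\alpha_l$.

The exponent $\theta$ enters through the following properties of the field.

**Proposition 1.3.** *(a) For all $l\neq m$,*
$$\Delta_{lm}:=\int(\tanh h_l-\tanh h_m)^2\,\mathrm d\nu_N\ge cN^{-\theta}.$$

*(b) Let $\theta>0$ and $\delta=C_0(\ln N/N)^{\theta/2}$, for a suitable constant $C_0\geq1$. One can condition $\nu_N$ on a set of probability at least $1-N^{-5}$ so that the resulting measure $\nu$ has the following property. There are a number $\eta\ge\delta$ and a function $w=w(h)\in\mathbb R^M$ such that, almost surely under $\nu$ and with $d=h_1-h_2$,*
$$w_1=w_2,\quad |h-w|\le\delta,\quad |h|\le\eta,\quad \mathbb E\,d=0,\quad |\mathbb E(d\mid w)|\le\delta^2/\eta.\tag{2}$$
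*At high temperature, the set is a ball about the origin of radius at most $\delta$.*

This is proved in Section 4. Our main results are the following.

**Theorem 1.4 (Lower Bound).** *Let the regime be high, critical or non-critical low temperature, and let $\varepsilon\in(0,1)$. There is $c>0$ with the following property. Let $n\ge1$ and $S\ge\ln N$ be arbitrary, and let $\iota$ be a uniformly random admissible map. Then every algorithm with space $S$ and time*
$$T\le\frac{c}{(\ln N)^6}\Big(N^{1+\theta}+\frac{N^{1+2\theta}}S\Big)$$
*misclassifies at least $(\alpha_{\min}-\varepsilon)N$ voters with probability at least $1-1/N$.*

For two groups of equal size, such an algorithm does essentially no better than guessing.

**Theorem 1.5 (Lower Bound for Ordered Output).** *At high temperature, the conclusion of Theorem 1.4 holds for every ordered algorithm with space $S\ge\ln N$ and time $T\le c\,(N^2+N^3/S)$.*

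**Theorem 1.6 (Upper Bound).** *Let the regime be as in Theorem 1.4, and let $\varepsilon\in(0,1)$. There is $C$ with the following property. If $n\ge CN^{2\theta}\ln N$ and $S\ge C\ln N$, there is an ordered algorithm with space $S$ and time*
$$T\le C(\ln N)^2\Big(N^{1+\theta}+\frac{N^{1+2\theta}}S\Big)$$
*which, for every admissible $\iota$, misclassifies no voter with probability at least $1-\varepsilon$.*

The algorithm stores a panel of voters whose groups it has identified and correlates the others with this panel, one batch at a time. With logarithmic memory the panel has bounded size, and we obtain a version of the method of [1].

The last result concerns the sample size. A *$q$-pass algorithm* receives the votes one at a time, observation after observation, and goes through the sample $q$ times. At high temperature, set $\mu_l=\sum_m(Q^{-1})_{lm}\alpha_m$.

**Theorem 1.7 (Observations, Passes and Memory).** *Let the regime be high temperature.*

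*(a) The conclusion of Theorem 1.4 holds for $q$-pass algorithms with $S\ge\ln N$ bits of memory if $qn\le c\,(N+N^2/S)/(\ln N)^6$. For ordered algorithms the logarithmic factor can be omitted.*

*(b) Suppose that $\mu_1,\dots,\mu_M$ are distinct. If $S\ge C\ln N$, $n\ge CN\ln N$ and $qn\ge CN^2(\ln N)^2/S$, then an ordered $q$-pass algorithm with $S$ bits of memory misclassifies no voter with probability at least $1-1/N$, for every admissible $\iota$.*

Thus the sample size $N^2\ln N$ of [1] can be improved by at most logarithmic factors with one pass and polylogarithmic memory.

**Remark 1.8.** For given $\alpha$, the $\mu_l$ are distinct on an open dense set of high temperature matrices. Indeed, they are rational functions of $J$, and $\mu_l=J_{ll}/(1-J_{ll})$ for diagonal $J$. We do not claim that Theorem 1.7(a) is tight when two $\mu_l$ coincide, nor that our powers of $\ln N$ are optimal.

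After an example, Section 2 proves the lower bounds, Section 3 gives the algorithms, and Section 4 proves Proposition 1.3.

### 1.4 A Questionnaire for Three Parties

The example in [1] concerns three political groups with
$$J=\begin{pmatrix}0.7&0.2&0.2\\0.2&0.6&0.1\\0.2&0.1&0.5\end{pmatrix},$$
which is at high temperature. Take groups of equal size. Then $\mu=(397,287,237)/13$. By Theorem 1.7(b), a questionnaire with of order $N\ln N$ questions suffices, and with of order $N\ln N$ bits of memory each answer is read once. By Theorem 1.5, an ordered algorithm with $O(\ln N)$ bits must read the answers to this questionnaire at least $cN/(\ln N)^2$ times each, on average.

Dividing $J$ by its largest eigenvalue gives a critical model. The kernel of $Q$ is then spanned by the positive eigenvector of $J$. Subtracting rows of the eigenvalue equation shows that its entries are distinct. Hence $\theta=\frac12$, and the optimal time drops to $N^{3/2}+N^2/S$, up to logarithmic factors.

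## 2 Lower Bounds for the Recovery of the Group Structure

A valid output takes $N$ steps, so Theorem 1.4 is immediate for $\theta=0$. From now on $\theta>0$. Under the hypotheses of Theorems 1.4 and 1.5 we have $T\le N^3$. Let $\delta$ and $\nu$ be as in Proposition 1.3(b), and note that $1/N\le\delta^2\le C\sqrt{\ln N/N}$.

### 2.1 Reduction to Short Computations

In this section, $\mathbb P_\iota$ is the joint law of the fields and the sample when the fields are drawn independently from $\nu$ and the votes from (1). This makes sense for every map $\iota$, admissible or not.

Fix a set $V$ of $N_1+N_2$ voters, and fix labels in $\{3,\dots,M\}$ for the others. Give the voters in $V$ independent labels $1$ or $2$, with probabilities $N_1/|V|$ and $N_2/|V|$. Let $\beta$ be the larger of these probabilities, $\pi$ the law of $\iota$, and $\mathbb P$ the joint law of labels, fields and sample. For a program, let $\mathcal W$ be the event that the output is valid and more than $\beta|V|+2\varepsilon N$ voters $i\in V$ receive the label $\iota(i)$.

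**Lemma 2.1.** *Suppose that $\mathbb P(\mathcal W)\le2N^{-4}$ for all choices above and all programs with space $S$ and time $T\le N^3$. Then the conclusion of Theorem 1.4 holds with $2\varepsilon$ in place of $\varepsilon$. The same is true within the class of ordered programs.*

*Proof.* By averaging, it suffices to treat a single program. Generate each observation when it is first accessed. At most $T$ observations are accessed, so replacing $\nu_N$ by $\nu$ changes the law of the run by at most $TN^{-5}\le N^{-2}$ in total variation.

Condition the uniform admissible map on the groups $3,\dots,M$. Its law is then $\pi$ conditioned on there being exactly $N_1$ labels equal to $1$. That event has probability at least $1/(N+1)$, since $N_1$ is the mode of the binomial distribution. Apply the hypothesis to the $M!$ relabellings of the program. Except with probability $N^{-2}+2M!(N+1)N^{-4}\le1/N$, at least $(1-\beta)|V|-2\varepsilon N\ge(\alpha_{\min}-2\varepsilon)N$ voters are misclassified. ∎

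A *decision tree* reads votes adaptively, never reads a vote twice, and has no memory restriction. We identify a leaf $\ell$ with the event that it is reached. A *$k$-guess* is a decision tree in which some leaves carry a set $R\subset V$ of $k$ voters and a label for each of them. It *succeeds* if it reaches such a leaf and at least $(\beta+\varepsilon)k$ of these labels are correct.

The next lemma is the argument of Borodin and Cook.

**Lemma 2.2.** *Let $S\geq\ln N$ and $k=\lceil6S/\varepsilon^2\rceil$, and let $T_0\in\mathbb N$ satisfy $k(T/T_0+1)\le\varepsilon N$. Suppose that every $k$-guess of depth at most $T_0$ succeeds with probability at most $2Ne^{-\varepsilon^2k}$. Then $\mathbb P(\mathcal W)\le2N^{-4}$ for every program with space $S$ and time $T$. For ordered programs, it suffices to consider guesses whose sets consist of $k$ consecutive elements of $V$.*

*Proof.* For each node, run the program from that node until it ends, has made $T_0$ steps, or has printed $k$ voters of $V$. After deleting repeated readings, this is a decision tree. It becomes a $k$-guess if we attach the printed labels to those leaves at which $k$ distinct voters of $V$ have been printed. In the ordered case we also require these voters to be consecutive in $V$. The probability that any of these guesses succeeds is at most $2^S\cdot2Ne^{-6S}\le2N^{-4}$.

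Suppose that none succeeds and that the output is valid. Cut the actual run into stages by the same stopping rule. The stages which print $k$ voters of $V$ give at most $(\beta+\varepsilon)|V|$ correct labels in $V$ altogether. There are at most $T/T_0+1$ other stages, and together they print at most $\varepsilon N$ voters of $V$. Hence $\mathcal W$ does not occur. ∎

We bound the success probability of a guess by comparing likelihoods.

**Lemma 2.3.** *Consider a $k$-guess. For each leaf $\ell$ carrying a set $R$, let $\bar P_\iota(\ell)\ge0$ depend on $\iota$ only through its values outside $R$. Suppose that $\sum_\ell\mathbb E_\pi\bar P_\iota(\ell)\le1$. Then the probability that the guess succeeds at a leaf with $\mathbb P_\iota(\ell)\le e^{\varepsilon^2k}\bar P_\iota(\ell)$ is at most $e^{-\varepsilon^2k}$.*

*Proof.* Let $E_\ell$ be the set of maps $\iota$ which agree with at least $(\beta+\varepsilon)k$ of the labels at $\ell$. Under $\pi$, this event is independent of $\bar P_\iota(\ell)$. Hoeffding's inequality gives $\pi(E_\ell)\le e^{-2\varepsilon^2k}$. The probability in question is therefore at most
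$$e^{\varepsilon^2k}\sum_\ell\pi(E_\ell)\,\mathbb E_\pi\bar P_\iota(\ell)\le e^{-\varepsilon^2k}.\qquad∎$$

### 2.2 Likelihood Ratios along a Decision Tree

Let $\iota$ and $\iota'$ differ exactly on a set $R$ of at most $k$ voters, where $k\geq1$, and let both maps take values in $\{1,2\}$ on $R$. For $p\ge1$, set
$$\gamma=C_1p^2\delta^4k(\ln N)^2,\qquad\text{and assume}\quad\gamma\le\delta^2/4.\tag{3}$$
Here $C_1$ is a large constant depending only on $M$.

A *record* of one observation is a partial assignment $\rho=(x_i)_{i\in A}$. We write $K=|A|$ and $Z=\mathbb P_{\iota'}(\rho)/\mathbb P_\iota(\rho)$. The next lemma is the central estimate. It charges each vote read an amount $\gamma$ which is of fourth order in $\delta$.

**Lemma 2.4.** *The record produced by any decision tree on a single observation satisfies $\mathbb E_\iota(Z^{-p}e^{-\gamma K})\le1$.*

*Proof.* All expectations are under $\mathbb P_\iota$, and the constants in this proof do not depend on $C_1$. We may assume that the tree reads at least one vote. Put
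$$K'=\min(K,\delta^{-2}),\qquad k'=|A\cap R|,\qquad\Lambda=6\sqrt{\ln N}.$$
By (3), $k\le\delta^{-2}$. Hence $k'\le\min(k,K')\le\sqrt{kK'}$.

*Step 1: the likelihood ratio given the field.* Let $\xi_i=x_i-\tanh h_{\iota(i)}$. Divide the voters into at most $M+2$ classes according to the pair $(\iota(i),\iota'(i))$. Let $\mathcal G$ be the event that
$$\Big|\sum_{i\in A\cap\mathcal C}\xi_i\Big|\le\Lambda\sqrt{|A\cap\mathcal C|}\quad\text{for every class }\mathcal C.$$
Given $h$, the votes read from a class form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound over classes and lengths give $\mathbb P_\iota(\mathcal G^c)\le2Ne^{-\Lambda^2/2}\le N^{-16}$.

For $i\in R$, set $s_i=1$ if $\iota'(i)=1$ and $s_i=-1$ otherwise. Thus $h_{\iota'(i)}-h_{\iota(i)}=s_id$. By Bayes' formula, $Z=\mathbb E(e^\psi\mid\rho)$, where
$$\psi=\sum_{i\in A\cap R}\big(s_ix_id-\ln\cosh h_{\iota'(i)}+\ln\cosh h_{\iota(i)}\big).$$
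Define
$$U=\sum_{i\in A\cap R}s_i(x_i-\tanh w_1),\qquad U_0=\sum_{i\in A\cap R}s_ix_i.$$
By (2), $|d|\le2\delta$, and Taylor's theorem gives
$$\psi=d\sum_{i\in A\cap R}s_i\xi_i+O(\delta^2k')=dU+O(\delta^2k').\tag{4}$$
Given $h$, the sum in (4) is a stopped martingale with at most $k$ increments, each ranging over an interval of length two. Hoeffding's lemma yields $\mathbb Ee^{\lambda\psi}\le\exp(C(\lambda^2+|\lambda|)\delta^2k)$ for real $\lambda$. For large $C_1$, (3) and Jensen's inequality now give
$$\mathbb Ee^{2\psi}\le2,\qquad\mathbb EZ^2\le2,\qquad\mathbb EZ^{-2p}\le2.\tag{5}$$
On $\mathcal G$ we have
$$|U|\le3\Lambda\sqrt{k'},\qquad|U_0|\le2\Lambda\sqrt{k'}+\eta k',\qquad|\psi|\le C\Lambda\delta\sqrt{k'}\le1.\tag{6}$$

*Step 2: the posterior mean of $d$.* If a probability measure is reweighted by a density proportional to $e^\varphi$, the mean of a bounded function $f$ changes by at most
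$$2\|f\|_\infty\min(1,\sup\varphi-\inf\varphi).\tag{7}$$
To see this, note that the derivative in $t$ of the mean under the weight $e^{t\varphi}$ is the covariance of $f$ and $\varphi$.

Conditioning on $\rho$ reweights the law of the field with
$$\varphi(h')=\sum_{i\in A}\big(x_ih'_{\iota(i)}-\ln\cosh h'_{\iota(i)}\big).$$
On $\mathcal G$, we have $|\nabla\varphi(h')|\le C(\Lambda\sqrt K+K|h'-h|)$. On a ball of radius $r\ge\delta$ which contains $h$, the minimum in (7) is therefore at most
$$C\min\big(1,\Lambda r\sqrt K+r^2K\big)\le C\Lambda\min(1,r\sqrt K)\le C\Lambda r\sqrt{K'}.$$
Write $b=\mathbb E(d\mid w)$. Apply (7) first to the law of the field given $w$, with $f=d$ and $r=\delta$. Then apply it to $\nu$, with $f=b$ and $r=\eta$, using $\mathbb Eb=0$ and $|b|\le\delta^2/\eta$. On $\mathcal G$ we obtain
$$|\mathbb E(d\mid\rho,w)-b|\le C\Lambda\delta^2\sqrt{K'},\qquad|\mathbb E(b\mid\rho)|\le C\Lambda\delta^2\sqrt{K'}.\tag{8}$$

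*Step 3: typical records.* Call $\rho$ *typical* if $\mathbb E((e^\psi+N)\mathbf 1_{\mathcal G^c}\mid\rho)\le1/N$. By (5) and the inequalities of Cauchy–Schwarz and Markov, the record is atypical with probability at most $2N^{-6}$.

Since $U$ is a function of $(\rho,w)$ and $U_0$ is a function of $\rho$,
$$\begin{aligned}Z-1={}&\mathbb E(e^\psi-1-dU\mid\rho)+\mathbb E\big(U\,[\mathbb E(d\mid\rho,w)-b]\mid\rho\big)\\&+\mathbb E((U-U_0)b\mid\rho)+U_0\,\mathbb E(b\mid\rho).\end{aligned}$$
Let $\rho$ be typical. On $\mathcal G$, the first two integrands are $O(\Lambda^2\delta^2\sqrt{kK'})$ by (4), (6) and (8). On $\mathcal G^c$ they are $O(e^\psi+N)$, and so contribute $O(1/N)=O(\delta^2)$. The third term is at most $2\eta k'\cdot\delta^2/\eta$ in absolute value.

The event $\mathcal G$ has positive probability given $\rho$. Hence the bounds on $U_0$ and $\mathbb E(b\mid\rho)$ in (6) and (8) hold for $\rho$. The absolute value of the fourth term is thus at most
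$$2\Lambda\sqrt{k'}\cdot C\Lambda\delta^2\sqrt{K'}+\eta k'\cdot\delta^2/\eta.$$
Altogether, $|Z-1|\le C\Lambda^2\delta^2\sqrt{kK'}$. For large $C_1$, this implies
$$p^2(Z-1)^2\le\gamma K'/36.\tag{9}$$

*Step 4: conclusion.* Let $y=-p\ln Z-\gamma K'$. By (3), $\gamma K'\le1/4$. For a typical record, (9) gives $p|Z-1|\le1/12$. Consequently $-\ln Z\le-(Z-1)+(Z-1)^2$, $|\ln Z|\le2|Z-1|$, and $|y|\le1$. Therefore
$$\begin{aligned}e^y\le1+y+y^2&\le1-p(Z-1)+9p^2(Z-1)^2-\gamma K'+2(\gamma K')^2\\&\le1-p(Z-1)-\gamma/4.\end{aligned}$$
For an atypical record, $e^y$ exceeds the last expression by at most $Z^{-p}+pZ$. The leaves partition $\{-1,1\}^N$, so $\mathbb EZ=1$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb Ee^y\le1-\gamma/4+4pN^{-3}\le1,$$
where we used $\gamma\ge C_1p^2N^{-2}$. The claim follows since $K\ge K'$. ∎

A tree may switch between observations at will. We handle this with a supermartingale, as is done in direct product theorems for query complexity [6].

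**Lemma 2.5.** *Under (3), the leaf $\ell$ reached by a decision tree of depth at most $T_0$ on the whole sample satisfies*
$$\mathbb E_\iota\Big[\big(\mathbb P_\iota(\ell)/\mathbb P_{\iota'}(\ell)\big)^p\Big]\le e^{\gamma T_0}.$$

*Proof.* For a record $\rho$, let $G(\rho)$ be the largest conditional expectation of the final value of $Z^{-p}e^{-\gamma K}$, over all adaptive ways of continuing to read that observation. Stopping at once is allowed, so $G\ge Z^{-p}e^{-\gamma K}$. Lemma 2.4 gives $G(\emptyset)=1$. By definition, reading one more vote does not increase $G$ in conditional expectation.

Let $\rho_t$ be the current record of observation $t$. The observations are independent, so the conditional law of the next vote read from observation $t$ depends only on $\rho_t$. Hence $\prod_tG(\rho_t)$ is a supermartingale starting at $1$. At a leaf it is at least $e^{-\gamma T_0}(\mathbb P_\iota(\ell)/\mathbb P_{\iota'}(\ell))^p$. ∎

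### 2.3 Output in Arbitrary Order

**Proposition 2.6.** *There is $c_1>0$ such that, if $k\le c_1\delta^{-2}(\ln N)^{-4}$ and $T_0\le c_1\delta^{-4}(\ln N)^{-3}$, every $k$-guess of depth at most $T_0$ succeeds with probability at most $2e^{-\varepsilon^2k}$.*

*Proof.* Let $p=3\varepsilon^{-2}\ln N$. For small $c_1$, (3) holds and $\gamma T_0\le k\ln N$. For $R\subset V$ of size $k$, let $P^R_\iota(\ell)$ be the mean of $\mathbb P_{\iota'}(\ell)$, where $\iota'$ is obtained from $\iota$ by resampling the labels in $R$ according to $\pi$. Convexity of $u\mapsto u^{-p}$ and Lemma 2.5 give
$$\mathbb E\Big[\big(\mathbb P_\iota(\ell)/P^R_\iota(\ell)\big)^p\Big]\le N^k.$$
There are at most $N^k$ sets $R$. By Markov's inequality, the probability that $\mathbb P_\iota(\ell)>e^{\varepsilon^2k}P^R_\iota(\ell)$ for at least one of them is at most $N^{2k}e^{-p\varepsilon^2k}=N^{-k}$.

Now apply Lemma 2.3 with $\bar P_\iota(\ell)=P^R_\iota(\ell)$, where $R$ is the set carried by $\ell$. Its hypothesis holds because $\mathbb E_\pi P^R_\iota(\ell)=\mathbb P(\ell)$ for every $R$. ∎

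For large memory, a simpler estimate suffices.

**Lemma 2.7.** *If $T\le\varepsilon^2N\delta^{-2}$, then $\mathbb P(\mathcal W)\le e^{-2\varepsilon^2N}$, whatever the space.*

*Proof.* View the program as a decision tree. Let $\mathbb P_0$ be the law under which all voters in $V$ belong to group $2$. Let $\mathcal L_\iota$ be the likelihood ratio of $\mathbb P_\iota$ to $\mathbb P_0$ for the fields together with the votes read. Given the fields, each new vote multiplies $\mathcal L_\iota$ by a factor whose second moment under $\mathbb P_0$ is either $1$ or
$$\frac{\cosh(h_1+d)\cosh(h_1-d)}{\cosh^2h_1}\le e^{d^2}\le e^{4\delta^2}.$$
Hence $\mathbb E_0\mathcal L_\iota^2\le e^{4\delta^2T}$. Under $\pi\otimes\mathbb P_0$ the output is independent of $\iota$, so $\mathcal W$ has probability at most $e^{-8\varepsilon^2N}$ by Hoeffding's inequality. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal W)\le e^{2\delta^2T-4\varepsilon^2N}$. ∎

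*Proof of Theorem 1.4.* Let $k=\lceil6S/\varepsilon^2\rceil$. Since $N^\theta\le C\delta^{-2}\ln N$, the hypothesis implies
$$T\le c'N\Big(\delta^{-2}+\frac{\delta^{-4}}{k(\ln N)^4}\Big),$$
where $c'$ can be made arbitrarily small by the choice of $c$.

If $k>c_1\delta^{-2}(\ln N)^{-4}$, then $T\le c'(1+1/c_1)N\delta^{-2}$, and Lemma 2.7 applies. Otherwise, set $T_0=\lfloor c_1\delta^{-4}(\ln N)^{-3}\rfloor$. Then $k=o(N)$ and
$$kT\le c'(1+c_1)N\delta^{-4}(\ln N)^{-4}=o(NT_0).$$
Thus Proposition 2.6 and Lemma 2.2 apply. In both cases $\mathbb P(\mathcal W)\le2N^{-4}$. Lemma 2.1 concludes the proof, after replacing $\varepsilon$ by $\varepsilon/2$. ∎

### 2.4 Ordered Output at High Temperature

When the set of guessed voters is fixed, a different comparison avoids all logarithms. We enlarge the set of labels so that each true label can be perturbed by noise of mean zero. Only the diagonal second derivatives of the log-likelihood then matter. Averaging over such perturbations is an idea from the regret bounds of Kakade and Ng [10].

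Let the regime be high temperature, and put $\tau=(\tanh h_l)_{l\in\mathbb N_M}$. Under $\nu$, this vector is symmetric and $|\tau|\le\delta$. Since $c|h|^2\le\Phi(h)\le C|h|^2$, we have $\mathbb Ee^{cN|\tau|^2}\le C$. Consequently,
$$\mathbb E|\tau|^2\le C/N,\qquad\mathbb Ee^{\langle\lambda,\tau\rangle}\le e^{C|\lambda|^2/N}\quad(\lambda\in\mathbb R^M).\tag{10}$$

Set $L=\lceil\varepsilon^{-2}\rceil$. A *generalised labelling* $y$ assigns to voter $i$ a vector $y_i\in\mathbb R^M$ with $|y_i|\le3L$. Under $\mathbb P_y$, the votes are independent given $h$, with means $\langle y_i,\tau\rangle$. These lie in $[-\frac12,\frac12]$ for large $N$. The map $\iota$ corresponds to the basis vectors $y_i=e_{\iota(i)}$. The *sum* of a record $(x_i)_{i\in A}$ is $s=\sum_{i\in A}x_iy_i$.

**Lemma 2.8.** *A record $\rho$ with $K$ votes and sum $s$ satisfies $|\mathbb E_y(\tau\mid\rho)|\le C(|s|+\sqrt K)/N$.*

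*Proof.* Let $\bar\tau=\mathbb E_y(\tau\mid\rho)$. We may assume $\bar\tau\ne0$, so that $K\ge1$. The posterior density $f$ with respect to $\nu$ is proportional to $\prod_{i\in A}(1+x_i\langle y_i,\tau\rangle)$. We have $u-u^2\le\ln(1+u)\le u$ for $|u|\le\frac12$. Applying Jensen's inequality and (10) to the normalising constant gives $\ln f\le\langle s,\tau\rangle+CK/N$. A second use of Jensen's inequality gives, for every $\lambda$,
$$\langle\lambda,\bar\tau\rangle\le\int f\ln f\,\mathrm d\nu+\ln\mathbb Ee^{\langle\lambda,\tau\rangle}\le\langle s,\bar\tau\rangle+\frac{C(K+|\lambda|^2)}N.$$
Take $\lambda=s+(|s|+\sqrt K)\,\bar\tau/|\bar\tau|$. ∎

**Lemma 2.9.** *Consider a decision tree of depth at most $T_0$. Let $s_t$ be the sum, with respect to $\iota$, of the final record of observation $t$. Then, for every $k\geq1$,*
$$\mathbb P_\iota\Big(\sum_t|s_t|^2>C(T_0+Nk)\Big)\le e^{-k}.$$

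*Proof.* Reading a further vote $x$ from group $l$ changes the sum $s$ of a record to $s'$, where $|s'|^2=|s|^2+2x\langle s,e_l\rangle+1$. By Lemma 2.8, the conditional mean of $x$ is at most $C(|s|+\sqrt N)/N$ in absolute value. Hoeffding's lemma therefore gives a constant $C_2$ such that, for $0<\kappa\le1$,
$$\mathbb E_\iota\big(e^{\kappa|s'|^2/N}\mid\rho\big)\le\exp\Big(\kappa\Big(1+\frac{C_2}N\Big)\frac{|s|^2}N+\frac{C_2}N\Big).$$
Let $\kappa_j=(1+C_2/N)^{-j}$, so that $\kappa_j\ge e^{-C_2}$ for $j\le N$. If $K_t$ and $s_t$ denote the current size and sum of record $t$, then
$$\exp\Big(\frac1N\sum_t\big(\kappa_{K_t}|s_t|^2-C_2K_t\big)\Big)$$
is a supermartingale starting at $1$. Apply Markov's inequality and $\sum_tK_t\le T_0$. ∎

**Proposition 2.10.** *There is $c_2\in(0,\varepsilon/2)$ with the following property. Let $R\subset V$ be a fixed set of size $k\le c_2N$. Every $k$-guess of depth $T_0\le c_2N^2$ which uses only the set $R$ succeeds with probability at most $2e^{-\varepsilon^2k}$.*

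*Proof.* Fix $\iota$ and a leaf $\ell$. Let its records be $\rho_t$, with sizes $K_t$ and sums $s_t$ with respect to $\iota$. For $\zeta\in[-L,L+1]^R$, put $y_i=e_2+\zeta_i(e_1-e_2)$ for $i\in R$, and $y_i=e_{\iota(i)}$ otherwise. Let $\Psi(\zeta)=\ln\mathbb P_y(\ell)$. The map $\iota$ itself corresponds to a point $\sigma\in\{0,1\}^R$.

Let $\bar P_\iota(\ell)$ be the average of $e^{\Psi(\zeta)}$ over $\zeta\in\{-L,\dots,L+1\}^R$. These numbers sum to one over the leaves and do not depend on the labels in $R$. Let $u$ be uniform on $\{-L,\dots,L\}^R$. By Jensen's inequality,
$$\bar P_\iota(\ell)\ge\Big(\frac{2L+1}{2L+2}\Big)^k\mathbb E_ue^{\Psi(\sigma+u)}\ge\exp\big(\mathbb E_u\Psi(\sigma+u)-\varepsilon^2k/2\big).\tag{11}$$

As a function of $\zeta_i$ alone, $\Psi$ is a constant plus
$$\sum_t\ln\big(1+x_i^{(t)}\langle y_i,\bar\tau_{t,i}\rangle\big).$$
Here $t$ runs over the records containing voter $i$, and $\bar\tau_{t,i}$ is the mean of $\tau$ under $\mathbb P_y$ given the other votes of $\rho_t$. This mean does not depend on $\zeta_i$. Hence $\partial_i^2\Psi\ge-8\sum_t|\bar\tau_{t,i}|^2$ for all values of $\zeta_i$.

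Pass from $\sigma$ to $\sigma+u$ one coordinate at a time and use Taylor's theorem. The first order terms have mean zero. When coordinate $i$ is changed, the other votes of $\rho_t$ have sum
$$s_t-x_i^{(t)}e_{\iota(i)}+\sum_jx_j^{(t)}u_j\,(e_1-e_2),$$
where $j$ runs over the voters of $\rho_t$ that have already been changed. Its mean square over $u$ is at most $C(|s_t|^2+K_t)$. Lemma 2.8 now yields
$$\mathbb E_u\Psi(\sigma+u)\ge\Psi(\sigma)-\frac{Ck}{N^2}\sum_t\big(|s_t|^2+K_t\big).$$
By Lemma 2.9, except with probability $e^{-k}$, the subtracted term at the leaf reached is at most $Ck(T_0/N^2+k/N)$. This is at most $\varepsilon^2k/2$ if $c_2$ is small. Then (11) gives $\mathbb P_\iota(\ell)\le e^{\varepsilon^2k}\bar P_\iota(\ell)$, and Lemma 2.3 applies. ∎

*Proof of Theorem 1.5.* Let $T_0=\lfloor c_2N^2\rfloor$ and $k=\lceil6S/\varepsilon^2\rceil$.

Suppose first that $k\le c_2N$. For small $c$ we have $k(T/T_0+1)\le\varepsilon N$. There are at most $N$ sets of $k$ consecutive elements of $V$. Proposition 2.10 and a union bound verify the hypothesis of Lemma 2.2.

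If $k>c_2N$, then $T\le T_0$ for small $c$. Split $V$ into boundedly many sets of size $\lfloor c_2N\rfloor$ and a remainder of size at most $\varepsilon N$. For each of these sets, the entire program is a guess to which Proposition 2.10 applies. If none of these guesses succeeds, $\mathcal W$ does not occur.

In both cases $\mathbb P(\mathcal W)\le2N^{-4}$, and we conclude with Lemma 2.1 as before. ∎

## 3 Group Identification with Bounded Memory

In this section $\iota$ is admissible and the fields have law $\nu_N$.

### 3.1 Random Access

Classifying against a set of already identified individuals is a common device in community detection; see, for example, [13]. We choose the size of this set to fit the memory. By Proposition 1.3(a), there is $\Delta=cN^{-\theta}\le1$ with $\Delta\le\Delta_{lm}$ for all $l\ne m$. An *$a$-panel* consists of $2a$ voters from each group, together with their labels.

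**Lemma 3.1.** *Let $B$ be a constant and $1\le a\le\min(1/\Delta,N)$. Given a fixed $a$-panel and $n\geq C\Delta^{-2}\ln N$ observations, any fixed batch of at most $Ba$ other voters can be classified in space $Ca\ln N$ and time $C\Delta^{-2}\ln N$. Each label is wrong with probability at most $N^{-3}$.*

*Proof.* Split the panel members of group $l$ into two halves, and let $A_l$ and $A_l'$ be their average votes in an observation. For a voter $i$ in the batch, set
$$Y_{ilm}=\Big(X_i-\frac{A_l+A_m}2\Big)(A_l'-A_m').$$
Then $Y_{ilm}=-Y_{iml}$ and $|Y_{ilm}|\le4$. If $\iota(i)=l$, conditional independence gives
$$\mathbb EY_{ilm}=\Delta_{lm}/2,\qquad\mathbb EY_{ilm}^2\le4(\Delta_{lm}+2/a).$$
Sum over the first $n_a=\lceil C\ln N/(a\Delta^2)\rceil$ observations. By Bernstein's inequality, the sum is non-positive with probability at most
$$\exp\Big(-\frac{cn_a\Delta_{lm}^2}{\Delta_{lm}+1/a}\Big)\le\exp(-cn_aa\Delta^2/2)\le N^{-3}/M.$$
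Give voter $i$ the label $l$ for which the sums are positive for all $m\ne l$. By antisymmetry there is at most one such label.

For each observation, first compute the panel averages and then update the sums of the whole batch. This reads $O(a)$ votes. As $2a^2Y_{ilm}$ is an integer, $O(a)$ counters of $O(\ln N)$ bits suffice. ∎

*Proof of Theorem 1.6.* Let $a_*$ be the largest power of two not exceeding $\max\{1,\,c\min(S,N^\theta)/\ln N\}$. Draw and store a random list of $Ba_*$ distinct voters, where $B\ge4/\alpha_{\min}$ is a large constant. We require that, for each $a=1,2,4,\dots,a_*$, the first $Ba$ entries contain at least $2a$ members of every group. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $M\sum_ae^{-\alpha_{\min}^2Ba/2}\le\varepsilon/2$. The algorithm has three phases.

1. Among the first $B$ entries, estimate each pair correlation by its empirical value $\bar y_{ij}$ over $C\Delta^{-2}\ln N$ observations. With probability $1-o(1)$, all errors are at most $\Delta/10$. Put $i$ and $j$ in the same class if $|\bar y_{ir}-\bar y_{jr}|\le\Delta/4$ for all other $r$ among these entries.

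   Members of the same group pass this test. If $\iota(i)=l\ne m=\iota(j)$, choose further entries $r$ in group $l$ and $r'$ in group $m$. Then $\mathbb E(X_i-X_j)(X_r-X_{r'})=\Delta_{lm}\ge\Delta$, so the test fails at $r$ or $r'$. Thus the classes are the groups. Name them in order of first appearance.

2. For $a=1,2,4,\dots$ with $a<a_*$, form an $a$-panel from the first $2a$ listed members of each group. Use Lemma 3.1 to classify the entries $Ba+1,\dots,2Ba$.

3. Form the $a_*$-panel in the same way. Go through $\mathbb N_N$ in consecutive batches of $a_*$ voters, classify those not on the list, and print the labels of each batch.

The algorithm stops if a step cannot be carried out. Consider the run in which every decision is correct. Its panels and batches depend only on $\iota$ and the list, so they are independent of the sample. The actual run agrees with it unless one of its decisions fails. By Lemma 3.1 and a union bound, the total failure probability is at most $\varepsilon/2+o(1)$.

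The space is $O(a_*\ln N)$, which is at most $S$ for suitable constants. The number of batches is at most $\log_2a_*+\lceil N/a_*\rceil\le CN/a_*$. Hence
$$T\le\frac{CN\ln N}{a_*\Delta^2}\le\frac{CN^{1+2\theta}(\ln N)^2}{\min(S,N^\theta)}.\qquad∎$$

### 3.2 Sequential Access

*Proof of Theorem 1.7.* (a) Add the position in the stream to the memory, and use a dummy reading for each printed label. Since $qn\le N^2$, a $q$-pass algorithm becomes an algorithm with time $O(qnN)$ and space $S+O(\ln N)=O(S)$. Apply Theorems 1.4 and 1.5.

(b) We correlate each voter with the total vote. This is the analogue of classification by degrees in the stochastic blockmodel [4]. Rescale $h$ by $\sqrt N$ and use $0\le g(s)\le s^4/12$. Dominated convergence gives
$$N\,\mathbb E(\tanh h_l\tanh h_m)\longrightarrow(Q^{-1})_{lm}.$$
Thus $Y_i=X_i\sum_{j\ne i}X_j$ satisfies $\mathbb EY_i=\mu_{\iota(i)}+o(1)$, $\mathbb EY_i^2\le CN$ and $|Y_i|\le N$. Fix rational thresholds strictly between the distinct numbers $\mu_l$. By Bernstein's inequality, comparing these with the average of $Y_i$ over $n_0=\lceil CN\ln N\rceil$ observations determines $\iota(i)$, except with probability $N^{-2}$.

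While an observation goes by, it suffices to keep its running total and the votes of the current batch. So $S$ bits allow batches of $\lfloor cS/\ln N\rfloor\geq1$ consecutive voters. The $q$ passes serve $q\lfloor n/n_0\rfloor\geq qn/(2n_0)$ batches, and under the hypotheses these cover all voters. A union bound over the voters completes the proof. ∎

## 4 Proof of Proposition 1.3

Set $r=\sqrt{\ln N/N}$ and $\tilde\Phi=\Phi-\min\Phi$. The function $\Phi$ is even, grows quadratically, and has bounded second and third derivatives. Therefore
$$\int e^{-N\tilde\Phi}\ge cN^{-M/2},\qquad\int_{\{\tilde\Phi>s\}}e^{-N\tilde\Phi}\le Ce^{-(N-1)s}.$$
For large $C$, the set $\Omega=\{\tilde\Phi\le Cr^2\}$ thus has $\nu_N$-probability at least $1-N^{-5}$. In each case below, we condition on a set which contains $\Omega$ and is symmetric about the origin. This gives $\mathbb E\,d=0$.

We use two general facts. First, the field is Gaussian given the votes, with covariance $D^{-1}JD^{-1}/N$ (see the Appendix). So the density of $h_l-h_m$ is at most $C\sqrt N$, and $|h_l-h_m|\ge c/\sqrt N$ with probability at least $\frac12$. Since $\Omega$ is bounded uniformly in $N$, we get $\Delta_{lm}\ge c/N$. This proves (a) when $\theta=1$.

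Second, let $f$ be a probability density on a ball about the origin with $|\ln f(u)-\ln f(-u)|\le a(u)\le1$. Then
$$\Big|\int uf(u)\,\mathrm du\Big|=\frac12\Big|\int u\,(f(u)-f(-u))\,\mathrm du\Big|\le\int|u|\,a(u)f(u)\,\mathrm du.\tag{12}$$

### 4.1 High and Non-Critical Low Temperature

The global minimisers are isolated and form a compact set, so there are finitely many. Near each minimiser $z$ we have $c|u|^2\le\tilde\Phi(z+u)\le C|u|^2$. Hence $\Omega$ lies in the union of the disjoint balls of radius $Cr$ about the minimisers, and each of these balls has probability at least $c$. This proves (a) when $\theta=0$.

Let $\theta=1$. Condition on the union of the balls, and let $w$ be the centre of the ball containing $h$. Then $w_1=w_2$, because $\theta_{12}=1$. Put $u=h-w$. Taylor's theorem gives
$$N|\Phi(w+u)-\Phi(w-u)|\le CN|u|^3=o(1).$$
By (12), $|\mathbb E(u\mid w)|\le CN\,\mathbb E(|u|^4\mid w)\le C/N$. Thus (2) holds with $\delta=C_0r$ and $\eta=1+\max_z|z|$.

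### 4.2 Critical Temperature

Write $h=v+u$, where $v\in\ker Q$ and $u\perp\ker Q$. From $g''=\tanh^2$ we obtain $c\min(s^4,s^2)\le g(s)\le s^4/12$ and $|g'(s)|\le|s|^3/3$. Hence
$$c\big(|u|^2+\min(|v|^4,|v|^2)\big)\le\Phi(h)\le C\big(|u|^2+|h|^4\big).\tag{13}$$
In particular, $\Omega\subset\{|v|\le Cr^{1/2},\ |u|\le Cr\}$. We obtain $\nu$ by conditioning on the latter set.

Let $\theta=\frac12$. Then (2) holds with $w=0$ and $\eta=\delta=C_0r^{1/2}$. For (a), choose a bounded, relatively open, non-empty set $O\subset\ker Q$ on which $|v_l-v_m|\ge1$. Consider
$$\{v\in N^{-1/4}O,\ |u|\le N^{-1/2}\}.$$
By (13), $N\Phi$ is bounded on this set, and $\int e^{-N\Phi}$ is at most a constant times its volume. So the set has $\nu_N$-probability at least $c$. On it, $|\tanh h_l-\tanh h_m|\ge cN^{-1/4}$, which proves (a).

Let $\theta=1$, and take $w=v$. Then $w_1=w_2$. The conditional density of $u$ given $w$ is proportional to
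$$\exp\Big(-\frac N2\langle Qu,u\rangle-N\sum_l\alpha_l\big(g(w_l+u_l)-g(w_l)\big)\Big),\qquad|u|\le Cr.$$
The second term in the exponent is at most $CNr^{3/2}|u|=o(1)$ in absolute value. Thus $\mathbb E(|u|^2\mid w)\le C/N$, and (12) gives $|\mathbb E(u\mid w)|\le Cr^{3/2}$. Choose $\eta=Cr^{1/2}$ so that $|h|\le\eta$. Then (2) holds with $\delta=C_0r$ if $C_0$ is large enough. ∎

## A Appendix

We recall the standard derivation of (1); compare the appendix of [1]. Give $(h,x)\in\mathbb R^M\times\{-1,1\}^N$ a weight proportional to
$$\exp\Big(-\frac N2\langle DJ^{-1}Dh,h\rangle+\sum_{i=1}^Nx_ih_{\iota(i)}\Big).$$
Let $s\in\mathbb R^M$ be the vector of group sums of $x$. Given $x$, the field is Gaussian with covariance $D^{-1}JD^{-1}/N$. Integrating it out leaves a weight proportional to $\exp(\langle D^{-1}JD^{-1}s,s\rangle/(2N))$, which is the block spin Ising model. Given $h$, the votes are independent with law (1). Summing over them leaves a density proportional to $e^{-N\Phi(h)}$, which is the same for all admissible $\iota$.
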